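\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{When Does a Scholarship Help on Average?\\ College Admissions with Random Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{huang} shows that a merit scholarship is certain to weakly improve a university's student pool only when all schools rank students identically. How far can this condition be relaxed if the improvement is required only in expectation? We keep that paper's setting: student-proposing deferred acceptance, the scholarship choice rule, universal eligibility, and within-school monotone preferences. Students' score vectors are i.i.d., have continuous marginals, and are independent of preferences. Scholarships are \emph{safe} if in no market do they lower the expected number of the school's students above any merit bar. With at least three schools, first scholarships are safe for every school if and only if scores are \emph{banded}: the schools agree on an ordered grading and score independently within each grade. Identical rankings and independent rankings both qualify. Normal scores with a common correlation $\rho\in(0,1)$ do not, and the failure is as large as possible. For each such $\rho$ there are a three-school market and a bar at which the expected share of the school's seats held by students above the bar falls from almost one to almost zero. If the school may already offer a scholarship, only identical rankings are safe.
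\end{abstract}

\section{Introduction}\label{sec:intro}

Universities commit to scholarships before they see their applicants' scores. In the 2007 Hungarian admissions round, for example, the numbers of state-funded seats were announced in November and applications were due in February. The matriculation examination followed in May and June, and different programs could weight its subjects differently \citep{biro}. A university in this position does not need a scholarship to help under every realization of the scores. It needs the scholarship to help on average. When can it be sure of that, without knowing what students prefer?

\citet{huang} answers the realization-by-realization version of the question. In a centralized market where every student is eligible for every scholarship, introducing a scholarship is guaranteed to weakly improve a school's pool if and only if all schools share one ranking. The counterexample for other rankings is an exchange of two students between two schools that happen to disagree about them. One might hope that such accidents wash out in expectation, at least when rankings are strongly correlated. We determine how far this hope is justified. Each student's vector of scores is drawn independently from a distribution $F$, and preferences are arbitrary but fixed before the draw. We call $F$ safe if a scholarship never lowers the expected number of the school's students above any merit bar.

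We begin with a single school that introduces its first scholarship. The scholarship is safe if the school's scores are independent across students and, whenever some rival ranks one student above another, the first student's score dominates the second's in the hazard rate order (Proposition~\ref{prop:suff}). This covers rankings that are completely independent across schools, so a common ranking is far from necessary. In the other direction, safety requires that any one rival's score contain all the information that the rivals jointly have about the school's score (Proposition~\ref{prop:nec}).

We then show that strong correlation gives no protection. Let three schools have normal scores with a common correlation $\rho$. A first scholarship is safe at $\rho=0$ and at $\rho=1$. For every $\rho$ strictly in between, there are a market and a bar such that the scholarship replaces a class lying almost entirely above the bar with one lying almost entirely below it (Theorem~\ref{thm:neg}). The cause is adverse selection: the students whom the scholarship attracts may be available only because a third school has rejected them.

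Our main result identifies the maximal domain. With at least three schools, first scholarships are safe for every school if and only if $F$ is \emph{banded}, meaning that schools agree on an ordered grading of students and their scores within a grade are independent (Theorem~\ref{thm:band}). This enlargement of the common-ranking domain does not survive a second scholarship. If the school may already offer one, then a common ranking is necessary even for a guarantee in expectation, and even with two schools (Theorem~\ref{thm:later}).

\subsection*{Related Literature}

The model and the question come from \citet{huang}, whose Theorem~2 is the ex post counterpart of our characterizations. \citet{hkn} show that no stable mechanism always benefits a school that becomes more attractive, and that stable mechanisms do so approximately in suitable large markets. Our positive results are exact at every market size, and our negative results use a fixed set of schools. In a continuum model, \citet{al} split the marginal effect of a school's quality on its entering class into a direct effect and a market-power effect, which operates through rivals' cutoffs and can be negative. Our counterexamples exploit that channel. We are not aware of an earlier characterization of the score distributions under which the total effect is nonnegative for all preferences.

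\citet{pg} and \citet{clp} study how correlation between rankings affects the outcome of a stable matching, and \citet{bsz} find non-monotonicities when two universities compete on noisy scores. These papers vary the scores or admission standards, whereas we fix the score distribution and vary the scholarship. The adverse selection in Theorem~\ref{thm:neg} is akin to the acceptance curse of \citet{chade}, although here no school is uncertain about its own valuation when it admits a student.

Several of our tools are borrowed. Treating each financial term as a separate program follows \citet{biro}, and describing outcomes by cutoffs follows \citet{al}. Lemma~\ref{lem:offers} is a comparative static in the tradition of \citet{gsot}, and one step in the proof of Proposition~\ref{prop:suff} is a variant of respecting improvements \citep{bs}. Banded distributions are known in copula theory as ordinal sums of independence copulas \citep{nelsen}. The passage from Proposition~\ref{prop:nec} to Theorem~\ref{thm:band} is a monotone version of the double Markovity argument of information theory \citep{ck}.

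Section~\ref{sec:model} sets out the model. Section~\ref{sec:one} gives conditions for one school, Section~\ref{sec:welfare} contains the lower bound and the characterizations, and Section~\ref{sec:conclude} concludes. All proofs are in Appendix~\ref{sec:app}.

\section{Model}\label{sec:model}

There is a finite set $\mathcal I$ of students and a finite set $\mathcal S$ of at least two schools. School $t$ has $q_t$ seats and a finite set $M^t$ of positive scholarship levels. Level $\ell\in M^t$ has $q_t^\ell$ seats, and $q_t^0:=q_t-\sum_{\ell\in M^t}q_t^\ell\ge0$. A \emph{program} is a pair $(t,\ell)$ with $\ell\in M^t\cup\{0\}$. Every student is eligible for every program. Each student strictly ranks the programs and an outside option $\emptyset$, subject to \textbf{within-school monotonicity}: at a given school, she prefers a higher level to a lower one. When we write out a preference, unlisted programs are unacceptable.

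School $t$ ranks students by scores $\pi_t(i)$ and uses the \emph{scholarship choice rule} of \citet{huang}. It goes through its positive levels from the top down. At each level it takes, up to that level's capacity, the best applicants whom it has not already taken. It then fills what is left of $q_t$ with the best remaining applicants for level $0$. The matching is the outcome of student-proposing deferred acceptance (DA) under these rules \citep{gs}.

The vectors $\pi(i)=(\pi_t(i))_{t\in\mathcal S}$ are drawn independently from a distribution $F$ with continuous marginals. We measure scores in percentiles, so every marginal is uniform on $(0,1)$. We write $\pi$ for a generic draw and $\pi_{-s}$ for its coordinates other than $s$. A \emph{market} specifies the students, capacities, levels and preferences, but not the scores. A statement that holds in every market therefore also holds for random preferences that are independent of the scores.

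Fix a school $s$ and call the other schools its \emph{rivals}. School $s$ \emph{introduces a scholarship} by moving $k\ge1$ of its $q_s^0$ non-scholarship seats to a new level $m$. Preferences before the introduction are those after it with $(s,m)$ deleted. The scholarship is a \emph{first scholarship} if $M^s=\emptyset$ beforehand. For a \emph{merit bar} $\theta\in[0,1)$, let $N(\theta)$ and $N'(\theta)$ count the students with $\pi_s(i)>\theta$ who attend $s$ before and after the introduction. The new class Gale-dominates the old one, which is the criterion in \citet{huang}, exactly when $N'(\theta)\ge N(\theta)$ for all $\theta$. We ask for this only on average.

\begin{defn}[Safety]
The distribution $F$ is \textbf{first-scholarship safe} for $s$ if
\[
\E N'(\theta)\ge \E N(\theta)\qquad\text{for all }\theta\in[0,1)
\]
in every market and for every first scholarship of $s$. It is \textbf{fully safe} for $s$ if the same holds for every scholarship that $s$ introduces, whether or not it is the first.
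\end{defn}

In words, the scholarship does not lower the expected total value of the class, for any bounded, nonnegative and nondecreasing valuation of scores.

\section{Safety for One School}\label{sec:one}

Our sufficient condition does not need identically distributed students, so we state it with the rivals' rankings held fixed.

\begin{prop}\label{prop:suff}
Fix a market in which $s$ introduces a first scholarship, and fix strict rankings for the rivals. Let the scores $Z_i=\pi_s(i)\in(0,1)$ be independent and almost surely distinct, with $H_i(z):=\Prb(Z_i>z)$. Suppose that whenever some rival ranks $i$ above $j$,
\begin{equation}\label{eq:hr}
H_i(\theta)H_j(z)\ge H_j(\theta)H_i(z)\qquad\text{for all }0\le z\le\theta<1 .
\end{equation}
Then $\E N'(\theta)\ge\E N(\theta)$ for every $\theta$.
\end{prop}

Condition \eqref{eq:hr} is the hazard rate order \citep{ss}. Among students who clear a given bar at $s$, one who is preferred by a rival is at least as likely to clear any higher bar. With deterministic scores, the condition is a common ranking. With i.i.d.\ scores $Z_i$, it holds whatever the rivals' rankings are. Two forces drive the result. A scholarship cannot reduce the number of students who want to enroll, and a student's own score at $s$ can only raise her chance of enrolling. The work in the proof is to keep both forces intact when the capacity of $s$ binds.

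The necessary condition has a similar form.

\begin{prop}\label{prop:nec}
If $F$ is first-scholarship safe for $s$, then for every rival $t$ and every $\theta\in[0,1)$ there is a nondecreasing function $g_{st}^\theta:(0,1)\to[0,1]$ such that
\[
\Prb(\pi_s>\theta\mid\pi_{-s})=g_{st}^\theta(\pi_t)\qquad\text{almost surely.}
\]
\end{prop}

To see why, suppose that the scholarship draws students from just above the cutoff of a rival $t$. The rival refills its seats from just below its cutoff, with students who would have attended $s$. The two groups look alike to $t$. Preferences can be arranged, however, so that either group consists only of students rejected by the other schools. If those rejections say anything about $\pi_s$, then one of the two arrangements harms $s$.

For normal scores the two propositions meet. We say that $F$ is \emph{normal with correlations $(\rho_{tu})$} if $\pi_t=\Phi(X_t)$, where $\Phi$ is the standard normal distribution function and the $X_t$ are jointly normal, standardized, and have these correlations.

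\begin{cor}\label{cor:normal}
A normal $F$ is first-scholarship safe for $s$ if and only if
\begin{enumerate}
\item[(i)] $\rho_{st}=0$ for every rival $t$, or
\item[(ii)] $\rho_{tu}=1$ and $\rho_{st}\ge0$ for all rivals $t,u$.
\end{enumerate}
\end{cor}

\citet{huang} observes that a common ranking forces all schools to weight examination subjects alike. Suppose that each school puts strictly positive weights on two independent normal subject scores. By Corollary~\ref{cor:normal}, a first scholarship is safe for $s$ exactly when its \emph{rivals} use the same relative weights as one another. The weights of $s$ itself do not matter. In particular, with only two schools, a first scholarship is always safe under such weights.

\section{Welfare Analysis}\label{sec:welfare}

Let three schools have normal scores with all pairwise correlations equal to $\rho\in[0,1]$. Corollary~\ref{cor:normal} gives safety at both ends of this range. Our first theorem shows that no approximate guarantee holds anywhere in between.

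\begin{thm}\label{thm:neg}
Let there be three schools and let $F$ be normal with all pairwise correlations equal to $\rho\in(0,1)$. Fix a school $s$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There are a market, a first scholarship and a bar $\theta$ such that
\[
\E N(\theta)\ge(1-\varepsilon)q_s,\qquad \E N'(\theta)\le\varepsilon q_s,\qquad \E N'(0)\ge(1-\varepsilon)q_s .
\]
\item[(ii)] For every prescribed bar $\theta\in(0,1)$, there are a market and a first scholarship such that $\E N'(\theta)<\varepsilon\,\E N(\theta)$.
\end{enumerate}
\end{thm}

In part (i), the school stays almost full and loses almost every student above the bar, which is the largest loss possible. Part (ii) lets the bar be as high as we like, but measures the loss relative to the number of students initially above it. The markets are large, rely on tail events, and leave $s$ with a few spare seats. They bound what can be guaranteed and are not meant to describe typical losses.

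\subsection{Banded Scores}

Since intermediate correlation fails, we look for other ways to combine the two safe extremes.

\begin{defn}[Banded scores]
The distribution $F$ is \textbf{banded} if there is a countable, possibly empty, family of disjoint open subintervals of $(0,1)$, called \emph{bands}, such that $F$ is generated as follows. Draw $W$ uniformly from $(0,1)$. If $W$ lies in a band, draw all the schools' scores independently and uniformly from that band. Otherwise, set all of them equal to $W$.
\end{defn}

With no bands we obtain a common ranking, and with the single band $(0,1)$ we obtain independent rankings. An intermediate case is an examination that reports letter grades, after which each school orders the students of a given grade by its own independent assessment.

\begin{thm}\label{thm:band}
Let there be at least three schools. Then $F$ is first-scholarship safe for every school if and only if it is banded.
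\end{thm}

Sufficiency follows from Proposition~\ref{prop:suff}. For necessity, Proposition~\ref{prop:nec} says that whatever one rival knows about the score at $s$, every other rival knows as well. This shared information is monotone in each rival's score, so it consists of thresholds on which the rivals agree. Applying the proposition to one of the rivals shows that $s$ agrees on those thresholds too. Between the thresholds, no school's score is informative about another's. The third school is needed: by Corollary~\ref{cor:normal}, any two-school normal distribution with nonnegative correlation is first-scholarship safe for both schools.

\subsection{Later Scholarships}

Theorem~\ref{thm:band} concerns a school that starts without scholarships. The following example shows why.

\begin{exmp}\label{ex:later}
School $t$ has one seat. School $s$ has three seats, one of them at level $h$, and it moves the other two to a new level $m<h$. All scores are independent. The three students have preferences
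\begin{align*}
e:\quad&(s,h)\succ(s,m)\succ(s,0),\\
x:\quad&(s,h)\succ(s,m)\succ(t,0)\succ(s,0),\\
y:\quad&(t,0)\succ(s,h)\succ(s,m)\succ(s,0).
\end{align*}
After the introduction, $s$ enrolls $e$ and $x$. Before it, $s$ enrolls $e$ and $y$ if $\pi_s(x)<\pi_s(e)$ and $\pi_t(x)>\pi_t(y)$, and it enrolls $e$ and $x$ otherwise. Hence, for $\theta\in(0,1)$,
\[
\E N(\theta)-\E N'(\theta)=\frac12\left(\frac{1-\theta}{2}-\frac{(1-\theta)^2}{2}\right)=\frac{\theta(1-\theta)}{4}>0 .
\]
\end{exmp}

Here the adverse selection comes from the school's own earlier award. The new scholarship matters to $x$ only when she has lost the competition for the larger one. This effect is present whenever rankings can differ.

\begin{thm}\label{thm:later}
Let there be at least two schools, and fix a school $s$. Then $F$ is fully safe for $s$ if and only if all the schools' scores coincide almost surely.
\end{thm}

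The ``if'' part is due to \citet{huang}. The ``only if'' part shows that, for scholarships in general, passing to expectations does not enlarge the common-ranking domain at all.

\section{Conclusion}\label{sec:conclude}

We have asked how much disagreement among schools a merit scholarship can tolerate when scores are i.i.d.\ across students and independent of preferences, and when only the expected class matters. With three or more schools, first scholarships are safe for all of them exactly when their disagreements are independent noise within commonly recognized grades. For normal scores with a common correlation strictly between zero and one, a first scholarship can cost a school nearly its whole class above some bar. Once earlier scholarships are allowed, no disagreement can be tolerated.

One question is left open. Proposition~\ref{prop:suff} uses the hazard rate order, whereas Proposition~\ref{prop:nec} delivers only the usual stochastic order. The difference vanishes in Theorem~\ref{thm:band} and for normal scores. Outside the normal family, we have not characterized first-scholarship safety for one designated school, or for both schools of a two-school market.

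\appendix
\section{Omitted Proofs}\label{sec:app}

The main proofs rely on three lemmas, which are proved independently in Section~\ref{sec:tech}. We first fix some terminology.

\emph{Cutoffs.} Given a vector $c=(c_p)$ indexed by programs, student $i$ can \emph{afford} $p=(t,\ell)$ if $\pi_t(i)>c_p$. She \emph{demands} her favorite among $\emptyset$ and the programs she can afford. The vector is \emph{admissible} if each program $(t,\ell)$ is demanded by at most $q_t^\ell$ students. The \emph{DA cutoff} of a program is the highest score it rejects, or $0$ if it rejects nobody.

\emph{Offers.} An \emph{offer profile} $o$ gives each student an offer $o_i\in\{\bot,0,m\}$ from $s$, where $\bot<0<m$ and $\bot$ means no offer. Run DA among the rivals' programs alone, with each student's outside option replaced by the better of $\emptyset$ and her offer. Let $\gamma(o)$ be the resulting cutoffs and $A(o)$ the set of students who end up taking their offer. A set of students is \emph{leading} if every rival ranks all its members above all other students. In particular, $\mathcal I$ is leading.

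\subsection{Main Results}

\subsubsection*{Proof of Proposition~\ref{prop:suff}}

\begin{proof}
Write $q=q_s$ and $V_z=\{i:Z_i>z\}$. For $U\subseteq V\subseteq\mathcal I$, let $o(V,U)$ offer $m$ to $U$, $0$ to $V\setminus U$, and nothing to anyone else. Abbreviate $A(o(V,U))$ to $A(V,U)$.

Taking $z=0$ in \eqref{eq:hr} shows that $H_i\ge H_j$ whenever some rival ranks $i$ above $j$. So if $H_i\ne H_j$, every rival prefers the student with the pointwise larger function. Group together the students with the same $H_i$. The groups can then be listed as $G_1,\dots,G_R$ so that each $J_r:=G_1\cup\dots\cup G_r$ is leading.

\medskip\noindent\emph{Step 1: Conditioning on the old cutoff.}
By Lemma~\ref{lem:offers}(d), the DA cutoff $c$ of $s$ before the introduction is the least $z\ge0$ with $|A(V_z,\emptyset)|\le q$, and the old class is $A(V_c,\emptyset)$.

Fix a set $V$ and the scores of the students outside it. Let $\bar z$ be the largest of those scores, or $0$ if there are none. The event $V_c=V$ forces $c=\bar z$. It occurs exactly when $Z_i>\bar z$ for all $i\in V$ and
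\[
|A(V,\emptyset)|\le q<\bigl|A\bigl(V\cup\{j\notin V:Z_j>z\},\emptyset\bigr)\bigr|\quad\text{for all }z\in[0,\bar z),
\]
with only the first inequality required if $\bar z=0$. This last requirement does not involve the scores of students in $V$.

From now on we condition on $V:=V_c$ and on the scores outside $V$. Then $c$ and the old class $A^{\rm old}:=A(V,\emptyset)$ are fixed. The scores $(Z_i)_{i\in V}$ are independent, each distributed as its original law conditioned on exceeding $c$. Fix $\theta$, and put $\tau=\max\{\theta,c\}$ and $p_i=H_i(\tau)/H_i(c)$ for $i\in V$. Then
\begin{equation}\label{eq:old}
\E N(\theta)=\sum_{i\in A^{\rm old}}p_i .
\end{equation}
By \eqref{eq:hr}, $p_i$ is constant within each group and nonincreasing in the group's index.

\medskip\noindent\emph{Step 2: An auxiliary class.}
For $U\subseteq V$, let $f(U)=|A(V,U)\cap U|$. This function is nondecreasing. Indeed, if $U\subseteq U'$, then Lemma~\ref{lem:offers}(a) and (b) give
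\[
A(V,U')\setminus U'\subseteq A(V,U)\setminus U\qquad\text{and}\qquad |A(V,U')|\ge|A(V,U)|.
\]
Let $U^*$ be the largest top segment of $V$, in the ranking of $s$, with $f(U^*)\le k$. Put $B=A(V,U^*)$. Informally, $B$ is the class that $s$ would enroll with the scholarship if it kept its old cutoff and ignored its total capacity. We claim that
\begin{equation}\label{eq:aux}
N'(\theta)\ge\min\{q,|B\cap V_\tau|\}.
\end{equation}

Let $c_0\le c_m$ be the DA cutoffs of $(s,0)$ and $(s,m)$ after the introduction. The new class is $A^{\rm new}=A(V_{c_0},V_{c_m})$. By Lemma~\ref{lem:offers}(b), $|A(V_{c_0},\emptyset)|\le|A^{\rm new}|\le q$, so $c_0\ge c$. If $c_0>\tau$, both programs of $s$ are full of students above $\tau$, and $N'(\theta)=q$.

Suppose instead that $c_0\le\tau$. Lemma~\ref{lem:offers}(a) gives $f(V_{c_m})\le|A^{\rm new}\cap V_{c_m}|\le k$, so $V_{c_m}\subseteq U^*$. Therefore $o(V_{c_0},V_{c_m})\le o(V,U^*)$. There are two cases.
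\begin{itemize}
\item If $c_m\le\tau$, both profiles offer $m$ to all of $V_\tau$. Lemma~\ref{lem:offers}(a) gives $B\cap V_\tau\subseteq A^{\rm new}$.
\item If $c_m>\tau$, then $(s,m)$ is full, so $A^{\rm new}$ contains $k$ students from $V_{c_m}\subseteq U^*\cap V_\tau$. The set $B$ contains at most $k$ students from $U^*$. Every member of $(B\cap V_\tau)\setminus U^*$ is offered $0$ in both profiles, so she belongs to $A^{\rm new}$ by Lemma~\ref{lem:offers}(a).
\end{itemize}
In both cases $|A^{\rm new}\cap V_\tau|\ge|B\cap V_\tau|$, which proves \eqref{eq:aux}.

\medskip\noindent\emph{Step 3: Raising one score.}
Suppose that $i\in B$, and raise $Z_i$ while keeping the other scores fixed and avoiding ties. We show that $i$ stays in $B$ and that no $|B\cap J_r|$ increases. Let $U^+$ be the new value of $U^*$.

If $i\in U^*$, the top segments with at least $|U^*|$ members are unchanged. So $U^+=U^*$ and $B$ is unchanged.

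If $i\notin U^*$, let $j$ be the best student in $V\setminus U^*$ before the change, so that $f(U^*\cup\{j\})>k$. Any new top segment containing a student outside $U^*\cup\{i\}$ also contains everyone formerly ranked above that student, and hence contains $U^*\cup\{j\}$. Since $f$ is nondecreasing, $U^+\subseteq U^*\cup\{i\}$. Thus $o(V,U^+\setminus\{i\})\le o(V,U^*)$, and both profiles offer $0$ to $i$. By Lemma~\ref{lem:offers}(a) and (b), the set $A(V,U^+\setminus\{i\})$ contains $i$ and has at most $|B\cap J_r|$ members in each $J_r$. By Lemma~\ref{lem:offers}(c), this set equals $A(V,U^+)$.

\medskip\noindent\emph{Step 4: Restoring the capacity.}
Let $n_r=|B\cap J_r|$ and $n_0=0$. For $i\in G_r$, define the weight
\[
w_i=\one\{i\in B\}\int_0^1\one\{(1-\lambda)n_{r-1}+\lambda n_r\le q\}\,d\lambda .
\]
Then $0\le w_i\le\one\{i\in B\}$. The weights in $G_r$ add up to the length of $[n_{r-1},n_r]\cap[0,q]$. Together with Lemma~\ref{lem:offers}(b) and $|A^{\rm old}|\le q$, this gives
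\begin{equation}\label{eq:prefix}
\sum_{i\in J_r}w_i=\min\{q,n_r\}\ge|A^{\rm old}\cap J_r|\qquad\text{for every }r.
\end{equation}
In particular the weights sum to at most $q$, so \eqref{eq:aux} yields $N'(\theta)\ge\sum_{i\in V}w_i\one\{Z_i>\tau\}$.

The integral in $w_i$ is nonincreasing in $n_{r-1}$ and in $n_r$. By Step~3, $w_i$ is therefore nondecreasing in $Z_i$ when the other scores are fixed. Two nondecreasing functions of one random variable have nonnegative covariance, so $\E[w_i\one\{Z_i>\tau\}]\ge p_i\E w_i$. Hence
\[
\E N'(\theta)\ge\E\sum_{i\in V}p_iw_i\ge\sum_{i\in A^{\rm old}}p_i .
\]
The second inequality is summation by parts, using \eqref{eq:prefix} and the fact that the $p_i$ are nonnegative and nonincreasing across groups. Comparing with \eqref{eq:old} and averaging over the conditioning completes the proof.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:nec}}

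\begin{proof}
Fix $t$ and $\theta$, and take $a<b<d$, $O$, $O_x$ and $O_y$ as in Lemma~\ref{lem:test}. Safety implies $L'(\theta)\ge L(\theta)$, that is,
\begin{multline}\label{eq:test}
\Prb(O_y,\,a<\pi_t\le b)\;\Prb(O_x,\,b<\pi_t\le d,\,\pi_s>\theta)\\
\ge\Prb(O_x,\,b<\pi_t\le d)\;\Prb(O_y,\,a<\pi_t\le b,\,\pi_s>\theta).
\end{multline}
If $\alpha$ or $\beta$ in that lemma is zero, the right side vanishes, so \eqref{eq:test} still holds.

First take $O_x=O_y=\Omega$. Then \eqref{eq:test} says that the $1$-Lipschitz function $b\mapsto\Prb(\pi_t\le b,\pi_s>\theta)$ is convex. Its right derivative $g$ is nondecreasing and takes values in $[0,1]$.

Now fix $O$. Let $\phi$ and $\psi$ be the almost-everywhere derivatives of the Lipschitz functions $b\mapsto\Prb(O,\pi_t\le b)$ and $b\mapsto\Prb(O,\pi_t\le b,\pi_s>\theta)$. In \eqref{eq:test}, put $a=b-\delta$ and $d=b+\delta$, divide by $\delta^2$, and let $\delta\to0$. For almost every $b$, the choice $(O_x,O_y)=(O,\Omega)$ gives $\psi(b)\ge\phi(b)g(b)$, and the choice $(\Omega,O)$ gives the reverse inequality. Integrating the resulting equality,
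\[
\Prb(O,\,\pi_t\le b,\,\pi_s>\theta)=\E\bigl[\one\{O,\,\pi_t\le b\}\,g(\pi_t)\bigr].
\]
The events $O\cap\{\pi_t\le b\}$ are closed under intersection, exhaust the space, and generate the $\sigma$-algebra of $\pi_{-s}$. Hence $g(\pi_t)=\Prb(\pi_s>\theta\mid\pi_{-s})$ almost surely.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:normal}}

\begin{proof}
\emph{(Only-if part.)} By Proposition~\ref{prop:nec}, for each rival $t$ the conditional law of $X_s$ given $X_{-s}$ equals its conditional law given $X_t$, and it is stochastically nondecreasing in $X_t$. So $\rho_{st}\ge0$, and $\rho_{st}X_t=\E[X_s\mid X_{-s}]=\rho_{su}X_u$ for all rivals $t,u$. Comparing variances gives $\rho_{st}=\rho_{su}$. If this common value is positive, then $X_t=X_u$.

\medskip\noindent\emph{(If part.)} Condition on all the rivals' scores and apply Proposition~\ref{prop:suff}. In case (i), the scores at $s$ are i.i.d. In case (ii) with $\rho_{st}<1$, the variables $X_s(i)$ are independent normals with a common variance, and their means are nondecreasing in the rivals' common score. Condition \eqref{eq:hr} then follows from the log-concavity of $1-\Phi$. If $\rho_{st}=1$, the scores at $s$ are constants ordered as the rivals order them, and \eqref{eq:hr} is immediate.
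\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:neg}}

\begin{proof}
Call the schools $s,t,u$. We apply Lemma~\ref{lem:test} with $O_x=O=\{\pi_u\le\eta\}$ and $O_y=\Omega$. Then $\alpha=b-a$ and $\beta=\Prb(O,\,b<\pi_t\le d)>0$, and
\begin{equation}\label{eq:bounds}
L(\theta)\ge\beta\,\Prb(\pi_t\le b,\pi_s>\theta),\qquad L'(\theta)\le b\,\Prb(O,\pi_s>\theta)+\beta a .
\end{equation}

\noindent\emph{(i)} Choose $r$ and $r'$ with $\rho<r<1$ and $\rho r<r'<\rho$. For large $\lambda$, set
\[
\eta=\Phi(-\lambda),\quad b=\Phi(-r\lambda),\quad a=b/\lambda,\quad d=\tfrac12,\quad\theta=\Phi(-r'\lambda).
\]
Let $\lambda\to\infty$. Conditional on $X_u\le-\lambda$, the ratio $X_u/\lambda$ tends to $-1$ in probability. Each of $X_s$ and $X_t$ equals $\rho X_u$ plus a normal variable independent of $X_u$, so $X_s/\lambda$ and $X_t/\lambda$ tend to $-\rho$. Since $-r<-\rho<-r'<0$,
\[
\Prb(b<\pi_t\le d\mid O)\to1\qquad\text{and}\qquad\Prb(\pi_s>\theta\mid O)\to0 .
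\]
Likewise, conditional on $X_t\le-r\lambda$, the ratio $X_s/\lambda$ tends to $-\rho r>-r'$. Thus $\Prb(\pi_s>\theta\mid\pi_t\le b)\to1$. It follows that $\beta=(1-o(1))\eta$ and
\[
L(0)=\alpha\,\Prb(O,\pi_t\le b)+\beta b=(1+o(1))\,b\eta .
\]
By \eqref{eq:bounds}, $L(\theta)\ge(1-o(1))\,b\eta$ and $L'(\theta)=o(b\eta)$. Also $L'(0)=L(0)$. Fix $\lambda$ large, then $Q$ slightly above $L(0)$, and then $n$ large in Lemma~\ref{lem:test}.

\medskip\noindent\emph{(ii)} Set $b=\theta/2$ and $d=\theta$. By \eqref{eq:bounds},
\[
\frac{L'(\theta)}{L(\theta)}\le\frac{1}{\Prb(\pi_t\le b,\pi_s>\theta)}\left(\frac{\Prb(O,\pi_s>\theta)}{\Prb(O,\,b<\pi_t\le\theta)}+a\right).
\]
The first factor is finite and does not depend on $a$ or $\eta$. Given $X_u=v$, both $X_s$ and $X_t$ are normal with mean $\rho v$ and variance $1-\rho^2$. For each $\delta>0$, we have $(1-\Phi(z+\delta))/(1-\Phi(z))\to0$ as $z\to\infty$. Therefore
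\[
\frac{\Prb(\pi_s>\theta\mid X_u=v)}{\Prb(b<\pi_t\le\theta\mid X_u=v)}\to0\qquad\text{as }v\to-\infty .
\]
So the fraction inside the parentheses tends to $0$ as $\eta\to0$. Fix $a$ and $\eta$ small, and then take $n$ large in Lemma~\ref{lem:test}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:band}}

\begin{proof}
\emph{(If part.)} Fix $s$ and condition on all the rivals' scores. The scores at $s$ are then independent and almost surely distinct. Each is uniform on the student's band, or constant if she is in no band. Suppose that some rival ranks $i$ above $j$. If they are in the same band, then $H_i=H_j$. Otherwise $Z_i>Z_j$ with probability one, so $H_j(\theta)>0$ implies $H_i(\theta)=H_i(z)=1$ for $z\le\theta$. In both cases \eqref{eq:hr} holds, and Proposition~\ref{prop:suff} applies.

\medskip\noindent\emph{(Only-if part.)} In this part, equalities between events hold up to null sets. Let $C$ be the set of $z\in[0,1]$ for which the events $\{\pi_t>z\}$, $t\in\mathcal S$, all coincide. Since the marginals are continuous, $C$ is closed. It contains $0$ and $1$. We take the components of $[0,1]\setminus C$ as the bands.

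Almost surely, no point of a fixed countable dense subset of $C$ lies strictly between two coordinates of $\pi$, and no coordinate is an endpoint of a band. Hence, almost surely, either all coordinates lie in one band or they all equal the same point of $C$. It remains to prove independence within a band $D$.

We claim that every function $g=g_{st}^\theta$ from Proposition~\ref{prop:nec} is constant on $D$. Suppose that $g(b_1)<g(b_2)=:v$ for some $b_1<b_2$ in $D$. Let $z=\inf\{b:g(b)\ge v\}$, so that $z\in[b_1,b_2]\subseteq D$. The event
\[
T:=\bigl\{\Prb(\pi_s>\theta\mid\pi_{-s})\ge v\bigr\}
\]
equals $\{\pi_t>z\}$ and has probability $1-z$. For any other school $u\ne s$, it also equals $\{g_{su}^\theta(\pi_u)\ge v\}$. This is an upper tail of the uniform variable $\pi_u$ with probability $1-z$, so $T=\{\pi_u>z\}$.

Now fix a school $u\notin\{s,t\}$, which exists because there are at least three schools. The event $\{\pi_u>z\}=\{\pi_t>z\}$ is determined by $\pi_{-u}$. Since $F$ is first-scholarship safe for $u$, Proposition~\ref{prop:nec} gives
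\[
\one_T=\Prb(\pi_u>z\mid\pi_{-u})=g_{us}^z(\pi_s).
\]
Thus $T$ is also an upper tail of $\pi_s$, and $T=\{\pi_s>z\}$. We have shown that $z\in C$, which contradicts $z\in D$. This proves the claim.

The event that the scores lie in $D$ is determined by $\pi_{-s}$. By the claim, applied to all rational $\theta$, the conditional law of $\pi_s$ given $\pi_{-s}$ is constant on this event. So, conditional on the event, each coordinate is independent of the vector of all the others, and the coordinates are mutually independent. Each is uniform on $D$ because the marginals of $F$ are uniform. Hence $F$ is banded.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:later}}

\begin{proof}
\emph{(If part.)} This is the sufficiency half of \citet[Theorem~2]{huang}. We include a short argument for completeness. Under a common ranking, students with scores at most $\theta$ do not affect the others, so we may delete them. It then suffices to show that the enrollment of $s$ does not fall.

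This is clear if $s$ is full after the introduction. Otherwise $(s,0)$ rejects nobody, so the new outcome is unchanged if $(s,0)$ gets its $k$ seats back. In that enlarged market, the old DA cutoffs together with the cutoff $1$ for $(s,m)$ are admissible. By Lemma~\ref{lem:cutoffs}, no cutoff rises. A rival program whose old cutoff was positive was full. A rival program whose old cutoff was zero is now demanded only by students who demanded it before. So no rival gains enrollment. Every student who was placed is still placed, and therefore $s$ does not lose enrollment.

\medskip\noindent\emph{(Only-if part.)} Suppose that $\Prb(\pi_s\ne\pi_t)>0$ for some rival $t$. Because the marginals agree, $\Prb(\pi_s\le\theta<\pi_t)=\Prb(\pi_t\le\theta<\pi_s)$ for every $\theta$. For some $\theta\in(0,1)$, this common value $\delta$ is positive.

Take the preferences of Example~\ref{ex:later}, with $n$ copies of student $e$. School $t$ has one seat. School $s$ has $n+2$ seats, of which $\lceil(1-\theta)n\rceil$ are at level $h$, and it moves all the others to level $m<h$. Thus $s$ has room for every student. After the introduction, it enrolls $x$ and the copies of $e$.

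Let $\xi_n$ be the $\lceil(1-\theta)n\rceil$-th highest score at $s$ among the copies of $e$. Before the introduction, $x$ proposes to $t$ exactly when $\pi_s(x)<\xi_n$. In that case, whichever of $x$ and $y$ loses at $t$ attends $s$. Hence
\[
N(\theta)-N'(\theta)=\one\{\pi_s(x)<\xi_n,\ \pi_t(x)>\pi_t(y)\}\,\bigl(\one\{\pi_s(y)>\theta\}-\one\{\pi_s(x)>\theta\}\bigr).
\]
As $n\to\infty$, $\xi_n\to\theta$ in probability. The expectation of this difference therefore tends to
\[
\Prb\bigl(\pi_s(x)\le\theta<\pi_s(y),\ \pi_t(x)>\pi_t(y)\bigr).
\]
This is at least $\Prb(\pi_s(x)\le\theta<\pi_t(x))\,\Prb(\pi_t(y)\le\theta<\pi_s(y))=\delta^2>0$. So $F$ is not fully safe for $s$.
\end{proof}

\subsection{Technical Lemmas}\label{sec:tech}

\begin{lemma}\label{lem:cutoffs}
DA under the scholarship choice rule coincides with ordinary DA in which each program $(t,\ell)$ has capacity $q_t^\ell$ and ranks students by $\pi_t$. In ordinary DA, every student receives what she demands at the DA cutoffs, these cutoffs are the least admissible vector, and a program with a positive cutoff is full. Moreover, the DA cutoffs satisfy $c_{(t,\ell)}\ge c_{(t,0)}$ for every $\ell\in M^t$.
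\end{lemma}

\begin{proof}
A student has at most one live proposal at a time, so the positive levels choose separately. A positive level that has rejected someone stays full from then on. By within-school monotonicity, a student proposes to $(t,0)$ only after every positive level of $t$ has rejected her. So whenever $(t,0)$ has a proposal, exactly $q_t^0$ seats remain for it. This proves the first and last statements.

In ordinary DA, a student has been rejected by every program she prefers to her assignment, and her score at her own program exceeds every score rejected there. She therefore receives her demand, and the DA cutoffs are admissible. A program that has rejected someone is full.

Let $\tilde c$ be admissible. Suppose that some program $p$ rejects a student who can afford it at $\tilde c$, and consider the first step at which this happens. At that step, $p$ has more proposers who can afford it than it has seats. Each of them was rejected earlier by every program she prefers to $p$, so she cannot afford those programs at $\tilde c$. All of these students demand $p$ at $\tilde c$, contradicting admissibility. Hence the DA cutoffs are at most $\tilde c$.
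\end{proof}

\begin{lemma}\label{lem:offers}
Let $o\le o'$ be offer profiles.
\begin{enumerate}
\item[(a)] If $o_i=o_i'$ and $i\in A(o')$, then $i\in A(o)$.
\item[(b)] $|A(o)\cap J|\le|A(o')\cap J|$ for every leading set $J$.
\item[(c)] If $o$ and $o'$ differ only for one student $i$, and $i\in A(o)$, then $A(o')=A(o)$.
\item[(d)] Suppose that $s$ has no positive level other than $m$. Say that cutoffs for the programs of $s$ \emph{induce} the profile that offers each student the highest level she can afford. If the DA cutoffs of $s$ induce $o$, then the class of $s$ is $A(o)$. If arbitrary cutoffs induce $o$ and, for each $\ell$, at most $q_s^\ell$ members of $A(o)$ are offered $\ell$, then the DA cutoffs of $s$ are no higher than these cutoffs.
\end{enumerate}
\end{lemma}

\begin{proof}
Better offers can only reduce the demand for rival programs. So $\gamma(o)$ is admissible under $o'$, and Lemma~\ref{lem:cutoffs} gives $\gamma(o')\le\gamma(o)$.

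(a) Student $i$ prefers her offer to everything she can afford at $\gamma(o')$, and hence to everything she can afford at $\gamma(o)$.

(b) First let $J=\mathcal I$. A rival program $p$ with $\gamma_p(o)>0$ is full under $o$. If $\gamma_p(o)=0$, a student who takes $p$ under $o'$ can afford it under $o$, where her alternatives are no better, so she takes it under $o$ too. Thus no rival program enrolls more students under $o'$ than under $o$. Every student who is placed under $o$, at a rival or at $s$, is also placed under $o'$. Hence $|A(o')|\ge|A(o)|$. For a general leading set $J$, the students outside $J$ never cause the rejection of a student in $J$. We may delete them and apply the same argument.

(c) Part (a) and $i\in A(o)$ give $A(o')\subseteq A(o)$, and part (b) gives equality.

(d) Let the DA cutoffs be $c_s$ at $s$ and $\gamma^*$ at the rivals, and let $c_s$ induce $o$. Then $\gamma^*$ is admissible under $o$, so $\gamma(o)\le\gamma^*$. Lowering the rivals' cutoffs from $\gamma^*$ to $\gamma(o)$ can only reduce the demand for each program of $s$. Hence $(c_s,\gamma(o))$ is admissible in the whole market. Minimality gives $\gamma(o)=\gamma^*$, so the class of $s$ is $A(o)$. For the last statement, the given cutoffs together with $\gamma(o)$ are admissible, and Lemma~\ref{lem:cutoffs} applies.
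\end{proof}

\begin{lemma}\label{lem:test}
Fix schools $s\ne t$ and numbers $0<a<b<d<1$. Let $O$ be the event $\{\pi_u\le\eta_u\text{ for all }u\notin\{s,t\}\}$, where each $\eta_u\in(0,1)$. Let each of $O_x$ and $O_y$ be either $O$ or the sure event $\Omega$. Suppose that
\[
\alpha:=\Prb(O_y,\,a<\pi_t\le b)\qquad\text{and}\qquad\beta:=\Prb(O_x,\,b<\pi_t\le d)
\]
are positive, and define
\begin{align*}
L(\theta)&=\alpha\,\Prb(O_x,\pi_t\le b,\pi_s>\theta)+\beta\,\Prb(O_y,\pi_t\le b,\pi_s>\theta),\\
L'(\theta)&=\alpha\,\Prb(O_x,\pi_t\le d,\pi_s>\theta)+\beta\,\Prb(O_y,\pi_t\le a,\pi_s>\theta).
\end{align*}
Then $L(0)=L'(0)$. For every $Q>L(0)$, there is a sequence of markets, with $q_s=\lceil Qn\rceil$ and a first scholarship at $s$, along which $\E N(\theta)/n\to L(\theta)$ and $\E N'(\theta)/n\to L'(\theta)$ for every $\theta$.
\end{lemma}

\begin{proof}
We have $L'(0)-L(0)=\alpha\beta-\beta\alpha=0$. Put $\eta_t=d$ and $\kappa=\beta\,\Prb(O_y,\,a<\pi_t\le d)$.

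In the $n$-th market, each rival $u$, including $t$, has $\lceil(1-\eta_u)n^2\rceil$ seats at a positive level $h$. It also has $n^2$ \emph{local} students, for whom only $(u,h)$ is acceptable. School $t$ has $\lceil\kappa n\rceil$ further seats at level $0$, and the other rivals have none. School $s$ moves all its seats to level $m$.

There are also $\lceil\alpha n\rceil$ students of type $x$ and $\lceil\beta n\rceil$ students of type $y$. Both types rank $(t,h)$ first. A type whose event is $O$ next ranks the programs $(u,h)$, $u\notin\{s,t\}$, in a fixed order. The lists end as follows:
\[
x:\ (s,m)\succ(t,0)\succ(s,0),\qquad\qquad y:\ (t,0)\succ(s,m)\succ(s,0).
\]
These preferences satisfy within-school monotonicity.

Below, $o(n)$ denotes a random quantity whose ratio to $n$ tends to zero in probability. The applicants to $(u,h)$ are its $n^2$ local students and $O(n)$ others. Its cutoff thus lies between two order statistics of the local scores whose ranks from the top are $(1-\eta_u)n^2+O(n)$. It converges in probability to $\eta_u$, both before and after the introduction. Since the marginals are continuous, the following holds with $o(n)$ exceptions. A student of type $x$ reaches the displayed part of her list exactly when $O_x$ holds and $\pi_t\le d$, and similarly for type $y$. Call the students who reach it \emph{active}.

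Suppose for the moment that $s$ never rejects anyone. Before the introduction, all active students apply to $(t,0)$. By the law of large numbers, the number of them with $\pi_t>b$ is
\[
\bigl(\alpha\beta+\beta\,\Prb(O_y,\,b<\pi_t\le d)\bigr)n+o(n)=\kappa n+o(n).
\]
Program $(t,0)$ takes its best applicants up to a capacity of $\lceil\kappa n\rceil$, so its intake differs from this set in $o(n)$ students. The other active students attend $s$. Hence $N(\theta)=L(\theta)n+o(n)$.

After the introduction, all active students of type $x$ attend $s$, and only type $y$ applies to $(t,0)$. The applicants with $\pi_t>a$ number $\kappa n+o(n)$. They form the intake of $(t,0)$ up to $o(n)$ students, and the rest attend $s$. Hence $N'(\theta)=L'(\theta)n+o(n)$.

Taking $\theta=0$, school $s$ receives $L(0)n+o(n)$ proposals in each of these two runs. With probability tending to one, this is less than $q_s$, and the runs are then the true runs of DA. Finally, $N(\theta)/n$ and $N'(\theta)/n$ are bounded, so convergence in probability implies convergence of the expectations.
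\end{proof}

\end{document}
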